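# ON THE LOGIC OF CAUSAL MODELS WITH ONE EXTRA INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional independencies implied by a Directed Acyclic Graph (DAG) can be recognized in polynomial time by *d*-separation. We show that the problem becomes *undecidable* once a single conditional independence statement is added to the DAG. For finite domains it is complete for the complements of recursively enumerable sets. Hence no graphical criterion and no effective axiom system captures the consequences of one violation of faithfulness. This holds even if the DAG has four layers and the added statement says only that two groups of root variables remain independent after all non-root variables are observed. The strongest earlier result of this kind required a second network in place of the single statement. We also show that the problem is decidable when the added statement mentions all ancestors of its own variables.

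## INTRODUCTION AND SUMMARY OF RESULTS

Write $I(X,Z,Y)$ for the statement that $X$ and $Y$ are conditionally independent given $Z$. A *causal input list* orders the variables and declares each one independent of its other predecessors, given a chosen set of parents. Verma [1986] proved that the *d*-separations of the resulting DAG follow from the list, and Geiger and Pearl [1988] proved that nothing else does. For such lists the semi-graphoid axioms [Dawid, 1979; Pearl & Paz, 1985] are therefore complete. Geiger and Pearl warned that arbitrary lists might have an undecidable implication problem. This was confirmed by Li [2022] and by Kühne and Yashfe [2022].

These results leave open how far one can depart from a causal list. Li [2024] showed that *two* causal lists over the same variables have undecidable consequences; both of his lists contain unboundedly many statements. In the other direction, Studený [1994] showed that the semi-graphoid axioms are complete for any two *statements*. Since every statement is equivalent to a causal list, the case between these theorems is that of one list and one statement.

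This case arises whenever a model builder accepts a causal graph and then learns of an independency that the graph does not display. Drton, Henckel, Hollering and Misra [2024] call the resulting problem *faithlessness propagation*. They study it for normal distributions, where it is decidable by real algebra, with an added statement about two individual variables. We impose no parametric form and allow an arbitrary statement.

Given a causal list $L$ and one more statement $\tau$, we ask:

1. Can the valid consequences of $L\cup\{\tau\}$ be recognized by some extension of *d*-separation, or by any algorithm?

2. Can they be derived from the semi-graphoid axioms, or from some larger effective system?

3. For which statements $\tau$ does the problem stay decidable?

We obtain these answers:

1. No algorithm recognizes them. This is true for finite domains, for countable domains, and for distributions with densities.

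2. Over finite domains they are not recursively enumerable, so every sound effective system misses some of them.

3. Over finite domains the problem is decidable if the variables of $\tau$ form an ancestral set. Any number of such statements may be added.

The proof simulates a counter machine directly. It does not use the earlier undecidability theorems or the word problems on which they rest. It thus also gives a new proof that conditional independence implication is undecidable, both for general lists and for two networks.

## SIMULATION AND UNDECIDABILITY

In a statement $I(X,Z,Y)$ the three sets are disjoint. A distribution is *finite* if all its variables have finite domains, and *discrete* if the domains are at most countable.

**Definition:** A statement $\sigma$ is a *valid consequence* of a set $\Sigma$, over a class of distributions, if every distribution in the class that obeys $\Sigma$ obeys $\sigma$. A distribution that obeys $\Sigma$ and violates $\sigma$ is a *counterexample*.

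Let $D$ be the DAG defined by a causal list $L$. By the chain rule, a discrete distribution obeys $L$ iff it has the form

$$P=\prod_v K_v\big(v\mid \mathrm{pa}(v)\big), \tag{1}$$

where $K_v$ is a probability distribution on the values of $v$ for every assignment to its parents $\mathrm{pa}(v)$.

A small example shows how one statement can make such a network compute. Let $p,q,h$ be roots with a common child $c$, and add the statement $I(p,c,q)$. Suppose some value $c^*$ is compatible with $(p,q)=(0,0)$ and with $(p,q)=(1,1)$. The statement makes it compatible with $(0,1)$. So there must be a value $h'$ with $K_c(c^*\mid 0,1,h')>0$.

Now embed this fragment in a larger network. The kernel $K_c$ is the same whatever happens elsewhere, so $h'$ can be used in contexts other than the one that produced it. There it makes new configurations possible, to which the *same* statement applies again. The statement derives facts and the DAG stores them. Other children of $h$ can read $h'$, so the new values can also serve as data for later steps.

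The difficulty is to control this process. We cannot prescribe any kernel, or even require a node to depend on its parents. We have only one conditioning set. The sole source of nontrivial behavior is the assumed failure of the queried statement, which supplies just two configurations. The next theorem, our main contribution, says that this is enough.

A *two-counter machine* starts with both counters at zero. It either accepts, rejects, or runs forever.

**Theorem 1 (simulation):** From a two-counter machine $M$ one can compute a causal list $L$ and statements $\tau=I(A,C,B)$ and $\sigma=I(a,Z,b)$ such that:

(i) if $M$ accepts, every discrete distribution that obeys $L$ and $\tau$ obeys $\sigma$;

(ii) if $M$ rejects, some finite distribution obeys $L$ and $\tau$ and violates $\sigma$.

In the DAG defined by $L$, no directed path has more than three links, $A$ and $B$ are sets of roots, and $C$ is the set of all non-roots. Moreover $a\in A$, $b\in B$, and $Z$ consists of all nodes outside $A\cup B$.

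The proof is in the appendix.

**Theorem 2 (undecidability):** It is undecidable whether a statement is a valid consequence of a causal list and one additional statement, over finite distributions and over discrete distributions. Over finite distributions the problem is co-r.e.-complete.

**Proof:** A Turing machine with empty input can be effectively converted into a two-counter machine with the same outcome [Minsky, 1967]. No decidable set contains all accepting Turing machines and no rejecting one [Rogers, 1967]. By theorem 1, a decision procedure for either class of distributions would give such a set.

For given finite domain sizes, the existence of a counterexample is a first-order sentence about the reals, and hence decidable [Tarski, 1951; Niepert, 2009]. So the instances with a finite counterexample are recursively enumerable. Let $E$ be the enumerable set of Turing machines whose instance has one.

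Given a machine $Q$, the recursion theorem effectively yields a machine $Q'$ that runs $Q$ and enumerates $E$ in parallel. It rejects if $Q$ halts first, and accepts if it first finds itself in $E$. The second event is impossible by (i). Therefore, if $Q$ halts, $Q'$ rejects and lies in $E$ by (ii). If $Q$ does not halt, $Q'\notin E$. This reduces the halting problem to the existence of a finite counterexample. $\square$

**Corollary:** Over finite distributions:

(a) No recursively enumerable proof system is sound and complete for causal lists with one additional statement. In particular, the semi-graphoid axioms are incomplete for them.

(b) No computable function of the number of variables bounds the domain sizes needed in a counterexample.

(c) Implication from two DAGs is undecidable even if the second is a complete DAG from which only the links between two sets of nodes have been removed.

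**Proof:** Such a proof system would enumerate the valid instances, and such a bound would decide them. For (c), order the variables as $C$, $A$, $B$, and then the rest. Draw all forward links except those from $A$ to $B$. By the chain rule, this DAG asserts exactly $I(A,C,B)$. $\square$

Part (c) contains the undecidability theorem of [Li, 2024].

## EXTENSIONS AND ELABORATIONS

In the example above, the facts were stored in a root $h$ that the added statement did not mention. Unmentioned ancestors of this kind are necessary for undecidability.

**Definition:** A statement $I(A,C,B)$ is *ancestral* in $D$ if $A\cup B\cup C$ contains the parents of each of its members.

**Theorem 3:** Over finite distributions, it is decidable whether an arbitrary statement is a valid consequence of a causal list together with a set of statements that are ancestral in its DAG.

**Proof:** We bound the domains of a counterexample by the Carathéodory argument familiar from information theory [Ahlswede & Körner, 1975]. Let $P$ be a counterexample to $I(X,Z,Y)$. There are values with

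$$P(x^0,y^0,z)P(x^1,y^1,z)>P(x^0,y^1,z)P(x^1,y^0,z).$$

Treat the nodes in causal order. Suppose that the parents of $v$ have been treated and now have $n$ joint values. Replace $K_v$ by $\lambda(v)K_v$, where $\lambda\ge0$ is a function of the value of $v$ alone. Require that the new kernel sum to one for each assignment to the parents, and that the four probabilities above be unchanged. These are $n+4$ linear equations in $\lambda$, solved by $\lambda\equiv1$. They therefore have a nonnegative solution with at most $n+4$ nonzero entries. Take this solution and discard the other values of $v$.

The new distribution has the form (1) and still violates $I(X,Z,Y)$. Its marginal on an ancestral set is unchanged if the set omits $v$, and is multiplied by $\lambda(v)$ otherwise. Multiplying a distribution of $A\cup B\cup C$ by a function of one of its variables preserves $I(A,C,B)$. So we still have a counterexample.

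At the end all domain sizes are computably bounded, and Tarski's procedure applies. $\square$

The negative result does not depend on the variables being discrete. The next proof refers to the appendix.

**Theorem 4:** Part (i) of theorem 1 holds for every distribution that has a density with respect to a product of $\sigma$-finite measures. The implication problem of theorem 2 is undecidable over this class, and also over distributions of real variables with a joint Lebesgue density.

**Proof:** We may take the dominating measures $\mu_v$ to be probability measures. A distribution that obeys $L$ has a density of the form (1) [Lauritzen et al., 1990]. Use this version, and define marginal densities by integration.

Independently for each $v$, draw an infinite independent sample from $\mu_v$. Call the countable product of the samples the *grid*. Each indexed grid point has law $\prod_v\mu_v$. So, almost surely, the following hold at all grid points:

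- the density identity expressing $\tau$ is satisfied;
- all marginal densities are finite;
- all marginal densities are positive if the joint density is.

Furthermore, suppose a partial grid assignment has a positive-measure set of completions that make the density, or a given kernel, positive. Then almost surely the grid contains such a completion, since the remaining coordinates are sampled independently. Properties (R1)–(R3) of the appendix thus hold on the grid, with "positive density" in place of "positive probability".

If $\sigma$ fails, inequality (4) of the appendix holds on a set of positive measure, and hence at some grid values. The proof of (i) now applies with integrals in place of sums.

Finally, code the values of the counterexample in (ii) by integers, and add to each variable its own independent uniform noise on $[0,1)$. The result has a Lebesgue density and the same independencies. $\square$

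Our construction uses large sets $A,B,C$ and events of probability zero. It does not settle the cases in which $A$ and $B$ are single variables, $C$ is empty, or the distributions are strictly positive.

## APPENDIX

We prove theorem 1. Several ingredients are standard. The description of a counter machine by Horn rules is classical [Börger, Grädel & Gurevich, 1997]. The proof of (i) is a *chase* [Maier, Mendelzon & Sagiv, 1979], applied to the support of a distribution. The proof of (ii) uses one-time pads and the cancellation of two paths.

### The rules

The machine $M$ has an initial state $s_0$ and halting states *acc* and *rej*. Every non-halting state $s$ carries one instruction, for a counter $i\in\{1,2\}$, of one of two kinds:

- add one to counter $i$ and go to $s'$;
- if counter $i$ is zero go to $s'$, and otherwise subtract one and go to $s''$.

By adding states we may assume $s',s''\ne s$.

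We introduce symbols called *switches*, which are either registers or predicates. There are four *registers* $R_{ij}$, with $i\in\{1,2\}$ and $j\in\{0,1\}$. Register $R_{ij}$ will hold the values of counter $i$ that have parity $j$. It will have a *name* node $t_{ij}$ and a *link* node $\ell_{ij}$. The *predicates* take these nodes as arguments:

- $\mathrm{Succ}_{ij}$ has the argument $\ell_{ij}$.
- $\mathrm{At}_{s,\pi}$, for each state $s$ and each $\pi\in\{0,1\}^2$, has the arguments $t_{1,\pi_1}$ and $t_{2,\pi_2}$.
- $\mathrm{Goal}$ has no arguments.

A *rule* assigns a role to every switch. In the table below, unlisted switches have the role *idle*, and $\pi'$ is $\pi$ with its $i$-th coordinate flipped. For every $\pi$, an instruction of the first kind contributes an increment rule, and one of the second kind contributes a test rule and a decrement rule. There is also an accept rule for every $\pi$.

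| rule | premise | zero | positive | head |
|---|---|---|---|---|
| birth of $R_{ij}$ | | | | $R_{ij},\ \mathrm{Succ}_{ij}$ |
| start | | $R_{10},R_{20}$ | | $\mathrm{At}_{s_0,(0,0)}$ |
| increment | $\mathrm{At}_{s,\pi},\ \mathrm{Succ}_{i,\pi'_i}$ | | $R_{i,\pi'_i}$ | $\mathrm{At}_{s',\pi'}$ |
| test | $\mathrm{At}_{s,\pi}$ | $R_{i,\pi_i}$ | | $\mathrm{At}_{s',\pi}$ |
| decrement | $\mathrm{At}_{s,\pi},\ \mathrm{Succ}_{i,\pi_i}$ | | $R_{i,\pi_i}$ | $\mathrm{At}_{s'',\pi'}$ |
| accept | $\mathrm{At}_{acc,\pi}$ | | | $\mathrm{Goal}$ |
| goal | $\mathrm{Goal}$ | | | |

Number the rules $1,\dots,m$ so that the births of $R_{10},R_{20}$ come first and those of $R_{11},R_{21}$ come last. Let $k^*$ be the number of the goal rule.

### Patterns and clauses

The set $A$ consists of *selectors* $u_0,\dots,u_{2m}$ and a variable $p_S$ for each switch $S$. The set $B$ consists of $b,w_0,w_1$ and a variable $q_S$ for each switch $S$. Put

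$$a=u_{2k^*-1}.$$

**Definition:** A *$k$-pattern* with parameter $\xi\in\{0,1\}$ is an assignment of bits to $A\cup B$ in which

$$u_n=0\ \ (n<2k-1),\qquad u_{2k-1}=\xi,\qquad u_n=1\ \ (n>2k-1),\qquad w_0=0,\quad w_1=1,$$

$b$ is arbitrary, and each switch follows its role in rule $k$:

| role | idle | zero | positive | premise | head |
|---|---|---|---|---|---|
| $p_S$ | 0 | 0 | 0 | $\xi$ | $\xi$ |
| $q_S$ | arbitrary | 0 | 1 | 0 | arbitrary |

The *mode* of the pattern is the unique $r$ with $u_{r-1}\neq u_r$, namely $r=2k-\xi$.

The $k$-patterns form a Cartesian product of two assignments to $A$, indexed by $\xi$, and a set of assignments to $B$. The even-numbered selectors depend only on $k$.

A *clause* $(r;x,y)$, with $x\in A$ and $y\in B$, is the condition "if $u_{r-1}\ne u_r$ then $x=y$". For each mode $r=1,\dots,2m$ we take the following clauses:

(a) $(r;u_0,w_0)$ and $(r;u_{2m},w_1)$;

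(b) $(r;u_{r-1},y)$ for each $y\in B$ that mode $r$ fixes at 0, and $(r;u_r,y)$ for each $y\in B$ that it fixes at 1;

(c) $(r;p_S,w_j)$ for each switch $S$, where $j$ is the value of $p_S$ in mode $r$.

**Lemma:** An assignment of bits to $A\cup B$ satisfies all clauses iff its selectors are all equal, or it is a pattern, or its bitwise complement is a pattern.

**Proof:** These assignments satisfy the clauses by construction. Conversely, suppose the clauses hold and $u_{r-1}\ne u_r$. By (a) and (b), $u_{r-1}=w_0=u_0$ and $u_r=w_1=u_{2m}$. So every change along the selectors goes from the value of $u_0$ to its complement, and there is only one change. Complement the assignment if $u_0=1$. Clauses (b) and (c) then say that it is a pattern of mode $r$. $\square$

### The DAG

The roots are the members of $A\cup B$, a *key* $h_S$ for each switch $S$, a key $h_\kappa$ for each clause $\kappa$, and one more node $g$. The set $C$ consists of the following nodes.

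| node | parents |
|---|---|
| three *checks* for each clause $\kappa=(r;x,y)$ | $\{h_\kappa,u_{r-1}\}$, $\{h_\kappa,u_r\}$, $\{h_\kappa,x,y\}$, respectively |
| one check for each switch $S$ | $h_S,p_S,q_S$ |
| checks $f_1,f_2,f_3$ | $\{a,b\}$, $\{u_0,g\}$, $\{g,b\}$, respectively |
| the *alarm* | all checks |
| a *monitor* for each $x\in A$ | the alarm and $x$ |
| $e$ | $u_0,u_2,\dots,u_{2m}$ |
| name $t_{i0}$ | $h_{R_{i0}},u_4,u_{2m}$ |
| name $t_{i1}$ | $h_{R_{i1}},u_0,u_{2m-4}$ |
| link $\ell_{ij}$ | $h_{R_{ij}},t_{i,1-j}$ |
| a *display* for each predicate $S$ | $h_S,u_0,u_{2m}$ and the arguments of $S$ |

Let $L$ be a causal list defining this DAG, let $Z$ be the complement of $A\cup B$, and put $\tau=I(A,C,B)$ and $\sigma=I(a,Z,b)$. The structural assertions of theorem 1 can be read from the table.

We record two facts. The first follows from the numbering of the rules.

**(N)** In a $k$-pattern, the two selector parents of $t_{ij}$ are equal if rule $k$ is the birth of $R_{1j}$ or $R_{2j}$. Otherwise they are $(0,1)$.

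Second, the only children of $b$ are $f_1$ and $f_3$. Fix a value $z$ of $Z$ and sum (1) over $(A\cup B)\setminus\{a,b\}$. This gives

$$P(a,b,z)=F(a)\,G(b)\,\varphi(a,b),\qquad \varphi(a,b)=K_{f_1}(z_{f_1}\mid a,b), \tag{2}$$

for some nonnegative functions $F$ and $G$.

### Proof of (ii)

Suppose that $M$ rejects. Choose $N$ greater than every counter value in its run. Assign truth values to the predicates as follows:

- $\mathrm{At}_{s,\pi}$ is true of $(n_1,n_2)$ iff the run visits $(s,n_1,n_2)$.
- $\mathrm{Succ}_{ij}$ is true only of a special value *match*.
- $\mathrm{Goal}$ is false.

Let the roots be independent and uniform. The members of $A\cup B$, the node $g$ and the keys of predicates range over $\{0,1\}$. The keys of clauses range over $\{*,0,1\}$. The keys of registers range over $\{*\}\cup(\{0,\dots,N\}\times\{0,1\})$.

Each check takes the value *pass* or *fail*:

- For $\kappa=(r;x,y)$, the first check passes iff $h_\kappa\in\{*,u_{r-1}\}$, and the second iff $h_\kappa\in\{*,u_r\}$. The third passes iff either $h_\kappa=*$ and $x=y$, or $h_\kappa\ne*$ and $x\ne y$.
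- The check of a predicate $S$ passes iff $p_S\oplus q_S=h_S$.
- The check of a register $S$ passes iff either $h_S=*$ and $p_S=q_S$, or $h_S=(n,p_S)$ for some $n$ and $p_S\ne q_S$.
- The check $f_1$ passes with probability $4/5$ if $a=b$, and with probability 1 otherwise.
- Each of $f_2,f_3$ passes with probability 1 if its parents are equal, and with probability $1/2$ otherwise.

The other nodes are deterministic:

- The alarm is on iff some check fails. The monitor of $x$ copies $x$ if the alarm is on, and is blank otherwise.
- The node $e$ is blank if its parents are all equal, and copies them otherwise.
- A name is *enabled* if its two selector parents differ. It equals $\min(n+1,N)$ if it is enabled and its key has the form $(n,\cdot)$. Otherwise it equals 0.
- The link $\ell_{ij}$ equals *match* if its key is $*$ or has the form $(t_{i,1-j},\cdot)$. Otherwise it copies the key.
- The display of $S$ is blank if $u_0=u_{2m}$ or if $S$ is true of its arguments. Otherwise it copies $h_S$.

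This defines a finite distribution $P$ that obeys $L$.

**$P$ violates $\sigma$.** Let $z$ give the value $*$ to the keys of clauses and registers, and 0 to the other keys, to $g$ and to the names. In $z$ let all checks pass, the alarm be off, the links equal *match*, and the remaining nodes be blank. For either value of $b$, this $z$ is compatible with all other members of $A\cup B$ being 0, and with all of them being 1. So $F$ and $G$ in (2) are positive. The determinant of $\varphi$ is $16/25-1\neq0$, and $\sigma$ fails.

**$P$ obeys $\tau$.** Fix a value $\gamma$ of $C$ that has positive probability. We show that $P(A,B,\gamma)$ is a function of $A$ times a function of $B$. If the alarm is on, the monitors determine $A$ and we are done. So assume that all checks pass.

Exactly one key passes the three checks of a satisfied clause, and no key passes those of a violated clause. Let $T$ be the set of assignments to $A\cup B$ that satisfy all clauses and give $e$ its value in $\gamma$. Then $P(A,B,\gamma)$ vanishes off $T$, and on $T$ it is proportional to

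$$\Psi(u_0,a,b)\prod_S W_S(p_S,q_S). \tag{3}$$

Here

$$\Psi=K_{f_1}(\text{pass}\mid a,b)\sum_g K_{f_2}(\text{pass}\mid u_0,g)\,K_{f_3}(\text{pass}\mid g,b),$$

and $W_S(p,q)$ counts the values of $h_S$ that pass the check of $S$ at $(p,q)$ and give the other children of $h_S$ their values in $\gamma$. This count is well defined, because $e$ determines which even-numbered selectors are equal. The definitions give three properties.

**(W1)** If $a=u_0$, then $\Psi=1$. Indeed, the sum over $g$ is $5/4$ if $u_0=b$ and is 1 otherwise.

**(W2)** For a predicate $S$, we have $W_S\equiv1$ if its display is blank. Otherwise $W_S$ is the indicator of one value of $p\oplus q$.

**(W3)** For a register $S$ whose name is not enabled, we have $W_S\equiv1$ if its link equals *match*. Otherwise $W_S$ is the indicator of a single pair $(p,q)$.

*Assume $e$ is blank.* By the lemma, $T$ imposes only that the selectors be equal. Then $a=u_0$, all displays are blank, and no name is enabled. By (W1)–(W3), every factor of (3) is a function of $A$ times a function of $B$.

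*Assume $e$ is not blank.* By the lemma, $T$ is the set of $k$-patterns for a single $k$, or the set of their complements. In either case it is a Cartesian product, and $A$ is determined by $\xi$. If only one value of $\xi$ has positive probability given $\gamma$, we are done. Assume that both do.

For a premise $S$ of rule $k$, the bit $q_S$ is constant on $T$ while $p_S$ takes both values with positive probability. By (W2) its display is blank, so $W_S\equiv1$. As $u_0\ne u_{2m}$, every premise is true of its arguments. In particular $k\ne k^*$. Thus $a$ and $u_0$ are constant on $T$, and $\Psi$ depends only on $b$.

For an idle, zero or positive switch, $p_S$ is constant on $T$, so its factor depends only on $B$. It remains to show that $W_S\equiv1$ for each head $S$.

Suppose rule $k$ is the birth of $R_{ij}$. By (N), $t_{ij}$ is not enabled. Since $p_{R_{ij}}$ takes both values, (W3) shows that $\ell_{ij}$ equals *match* and $W_{R_{ij}}\equiv1$. Hence $\mathrm{Succ}_{ij}$ is true, and its factor is also identically 1.

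For every other rule, all names are enabled. Consider any configuration of positive probability that extends $\gamma$. A register with the role zero has key $*$ and name 0. A register $R_{ij}$ with the role positive has a key other than $*$. Its predicate $\mathrm{Succ}_{ij}$ is a premise and so is true, which gives

$$t_{ij}=\min(t_{i,1-j}+1,N).$$

The arguments of a true predicate $\mathrm{At}_{s,\pi}$ are less than $N$. We can now go through the rules.

- In the start rule, both arguments of the head are 0.
- In an increment rule, $t_{i,\pi'_i}=t_{i,\pi_i}+1$.
- In a test rule, $t_{i,\pi_i}=0$.
- In a decrement rule, $t_{i,\pi_i}\ge1$ and $t_{i,\pi'_i}=t_{i,\pi_i}-1$.
- Rule $k$ is not an accept rule, because the premise of such a rule is never true.

In each possible case, the head describes the initial configuration of $M$ or the successor of a visited configuration. It is therefore true, its display is blank, and its factor is identically 1. This proves (ii).

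### Proof of (i)

Suppose that $M$ accepts, and that a discrete distribution $P$ obeys $L$ and $\tau$ but violates $\sigma$. Nothing is now assumed about its domains or kernels.

Call a value of $v$ *legal*, at given values of its parents, if $K_v$ is positive there. A *row* is an assignment to all nodes that has positive probability. We use three properties.

**(R1)** An assignment is a row iff every node has a legal value.

**(R2)** Every node has a legal value at every assignment to its parents.

**(R3)** If two rows agree on $C$, some row has that value of $C$, the $A$-part of the first, and the $B$-part of the second.

The first two follow from (1), and the third from $\tau$. We refer to (R3) as *mixing*. Every value of a root used below comes from a row, and so is legal.

Since $\sigma$ fails, there are values with

$$P(a^0,b^0,z)\,P(a^1,b^1,z)>P(a^0,b^1,z)\,P(a^1,b^0,z). \tag{4}$$

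By (2),

$$\varphi(a^0,b^0)\,\varphi(a^1,b^1)\ne\varphi(a^0,b^1)\,\varphi(a^1,b^0). \tag{5}$$

For $\varepsilon=0,1$, choose a row $\rho^\varepsilon$ that extends $(a^\varepsilon,b^\varepsilon,z)$. For $x\in A\cup B$, write "$x=\varepsilon$" for the value of $x$ in $\rho^\varepsilon$. Conditions on bits will refer to these labels. The two labels may denote the same value, which is harmless because we only assert that certain values are legal. Call the values in $z$ *standard*.

Mixing gives a row $\hat\rho^\varepsilon$ in which all of $A$ is $\varepsilon$, all of $B$ is $1-\varepsilon$, and $C$ is standard. The four rows $\rho^\varepsilon,\hat\rho^\varepsilon$ show the following. If $g$, the checks, the alarm and the monitors are all given standard values, then the values of $f_1,f_2,f_3$, the alarm and the monitors are legal for *every* assignment of bits. We give all these nodes standard values in each row that we assemble.

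Say that a value of a key *fits* an assignment of bits if it makes the standard values of its checks legal. From $\rho^0$ and $\rho^1$ we see that the standard key of a switch fits whenever $p_S=q_S$. The standard key of a clause $(r;x,y)$ fits whenever $x=y$. This holds for all values of $u_{r-1}$ and $u_r$, because these enter separate checks.

**Claim 1:** For every pattern and every clause, some key fits.

*Proof.* Let the clause be $(r;x,y)$. If $x=y$, use the standard key. Otherwise, since patterns satisfy the clauses, $u_{r-1}=u_r=\varepsilon$ for some $\varepsilon$. If $x=\varepsilon$, use the key from $\hat\rho^\varepsilon$.

There remains the case $x=1-\varepsilon$, $y=\varepsilon$. Clauses of type (a) have $x=y$ in every pattern, and clauses of type (b) have $x\in\{u_{r-1},u_r\}$. So the clause is of type (c).

Consider the assignment with all selectors equal to $\varepsilon$ and all other members of $A\cup B$ equal to $1-\varepsilon$. Give the clauses of types (a) and (b) their keys from $\hat\rho^\varepsilon$, and give every other node of $Z$ its standard value. All keys fit. The node $e$, the names, the links and the displays have the same parent values as in $\rho^\varepsilon$. So this assignment is a row.

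Mix its $A$-part with the $B$-part of $\rho^\varepsilon$. In the resulting row, $C$ is standard, $u_{r-1}=u_r=y=\varepsilon$, and $x=1-\varepsilon$. This row supplies the required key. $\square$

Using (R2), fix one legal *default* value for each non-root at each assignment to its parents. By claim 1, a row can be assembled from these data:

- a $k$-pattern;
- a fitting key for every switch;
- legal values for the names, links and displays.

We always complete the data by giving $e$ its default value, which depends only on $k$. Two rows assembled for the same $k$ therefore agree on $C$ whenever they agree on names, links and displays.

For a predicate $S$ and values $\theta$ of its arguments, let $\Delta_S(\theta)$ be the default value of its display at the standard key, $(u_0,u_{2m})=(0,1)$, and $\theta$.

**Definition:** $S$ is *open at* $\theta$ if, for each $(p_S,q_S)\in\{0,1\}^2$, some fitting key makes $\Delta_S(\theta)$ legal when $(u_0,u_{2m})=(0,1)$ and the arguments are $\theta$.

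**Claim 2:** Suppose two assembled rows agree on $C$, and in both the predicate $S$ has arguments $\theta$ and display $\Delta_S(\theta)$. If $(p_S,q_S)$ is $(0,0)$ in one and $(1,1)$ in the other, then $S$ is open at $\theta$.

*Proof.* Mix the rows in both orders. This preserves $C$, $u_0$ and $u_{2m}$, and supplies keys for $(0,1)$ and $(1,0)$. $\square$

Next we produce the values of the counters.

**Claim 3:** For each counter $i$ there are values $\eta_0,\eta_1,\dots$ with the following properties. The value $\eta_n$ belongs to the key of $R_{ij}$, where $j=n\bmod2$, and $\eta_0$ is standard. Let $\nu_n$ be the default value of $t_{ij}$ at key $\eta_n$ and selector parents $(0,1)$. Then for $n\ge1$:

- $\eta_n$ fits $(p,q)=(0,1)$;
- some value $\lambda_n$ of $\ell_{ij}$ is legal at $(\eta_n,\nu_{n-1})$, and $\mathrm{Succ}_{ij}$ is open at $\lambda_n$.

We do not assert that these values are distinct. We say that $R_{ij}$ *holds* $n$ if its key is $\eta_n$, its name is $\nu_n$, and its bits are $(0,0)$ for $n=0$ and $(0,1)$ for $n\ge1$.

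*Proof.* Suppose $\eta_{n-1}$ has been found, and let $j=n\bmod2$. Assemble two rows for the birth of $R_{ij}$, one for each value of $\xi$, as follows.

Let the idle register $R_{i,1-j}$ hold $n-1$. Its name is legal by (N). Give every other switch its standard key, with bits $(\xi,\xi)$ for the two heads and $(0,0)$ otherwise. Give the other names, the links and the displays their default values.

The two rows have the same switch keys and the same even-numbered selectors, so they agree on $C$. Let $\lambda_n$ be their value of $\ell_{ij}$. By claim 2, $\mathrm{Succ}_{ij}$ is open at $\lambda_n$.

Mix the $A$-part for $\xi=0$ with the $B$-part for $\xi=1$. In the resulting row, $R_{ij}$ has bits $(0,1)$ and a standard check, while $t_{i,1-j}=\nu_{n-1}$ and $\ell_{ij}=\lambda_n$. Let $\eta_n$ be its key in this row. $\square$

Write $\nu^i_n$ for the name $\nu_n$ belonging to counter $i$.

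**Claim 4:** If the run of $M$ visits $(s,n_1,n_2)$, and $\pi_i=n_i\bmod2$ for $i=1,2$, then $\mathrm{At}_{s,\pi}$ is open at $(\nu^1_{n_1},\nu^2_{n_2})$.

*Proof.* We first describe how to *apply* a rule that is not a birth. Let some registers hold specified numbers, consistently with their roles; their names are legal by (N). Give the other registers standard keys, bits $(0,0)$ and default names. Give the links default values unless other legal values are specified. This fixes the arguments $\theta$ of every predicate $S$. Give its display the value $\Delta_S(\theta)$.

Suppose every premise is open at its arguments. For $\xi=0,1$, assemble a row in which:

- each premise has bits $(\xi,0)$ and a key supplied by its openness;
- the head, if there is one, has bits $(\xi,\xi)$ and the standard key;
- each idle predicate has bits $(0,0)$ and the standard key.

These rows agree on $C$. By claim 2, the head is open at its arguments.

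Now use induction along the run. For the initial configuration, apply the start rule with $R_{10}$ and $R_{20}$ holding 0. For the step from $(s,n_1,n_2)$, let $R_{1,\pi_1}$ hold $n_1$ and $R_{2,\pi_2}$ hold $n_2$. Let $i$ be the counter in the instruction of $s$.

- For an increment, also let $R_{i,\pi'_i}$ hold $n_i+1$, with link $\lambda_{n_i+1}$. Apply the increment rule.
- For an instruction of the second kind with $n_i=0$, apply the test rule.
- For an instruction of the second kind with $n_i\ge1$, also let $R_{i,\pi'_i}$ hold $n_i-1$, and give $R_{i,\pi_i}$ the link $\lambda_{n_i}$. Apply the decrement rule.

In each case the registers respect their roles, and the specified links are legal by claim 3. The premises are open by claim 3 and the induction hypothesis. The conclusion is the claim for the next configuration. $\square$

Since $M$ accepts, claim 4 and an application of an accept rule show that $\mathrm{Goal}$ is open. Now apply the goal rule, for which $a=\xi$. It has no head, and $b$ is arbitrary in a pattern. We obtain four rows with a common value $\gamma$ of $C$, and with $A$-parts $\alpha^\xi$ and $B$-parts $\beta^\delta$, for $\xi,\delta\in\{0,1\}$. In these rows:

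- $a=a^\xi$ and $b=b^\delta$;
- $u_0$ has the same value throughout, as does every member of $B\setminus\{b\}$;
- $f_1$ is standard.

Sum (1) over the keys and $g$. The only factors that involve $b$ or $g$ are the kernels of $b,g,f_1,f_2,f_3$. Since $u_0$ is fixed, only the kernel of $f_1$ among these depends on $\xi$. Hence, for some functions $F'$ and $G'$,

$$0<P(\alpha^\xi,\beta^\delta,\gamma)=F'(\xi)\,G'(\delta)\,\varphi(a^\xi,b^\delta).$$

By $\tau$, this $2\times2$ matrix has rank one. So does the matrix $\varphi(a^\xi,b^\delta)$, contradicting (5). This proves (i), and with it theorem 1. $\square$

## REFERENCES

Ahlswede, R. & Körner, J. (1975). Source coding with side information and a converse for degraded broadcast channels. *IEEE Transactions on Information Theory* 21, 629–637.

Börger, E., Grädel, E. & Gurevich, Y. (1997). *The Classical Decision Problem*. Springer.

Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society B* 41, 1–31.

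Drton, M., Henckel, L., Hollering, B. & Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

Geiger, D. & Pearl, J. (1988). On the logic of causal models. *Fourth Workshop on Uncertainty in Artificial Intelligence*, 136–147. arXiv:1304.2355.

Kühne, L. & Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. (1990). Independence properties of directed Markov fields. *Networks* 20, 491–505.

Li, C. T. (2022). Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Maier, D., Mendelzon, A. O. & Sagiv, Y. (1979). Testing implications of data dependencies. *ACM Transactions on Database Systems* 4, 455–469.

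Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Niepert, M. (2009). Logical inference algorithms and matrix representations for probabilistic conditional independence. *Uncertainty in Artificial Intelligence*. arXiv:1205.2621.

Pearl, J. & Paz, A. (1985). Graphoids: a graph-based logic for reasoning about relevance relations. Technical report, UCLA.

Rogers, H. (1967). *Theory of Recursive Functions and Effective Computability*. McGraw-Hill.

Studený, M. (1994). Semigraphoids are two-antecedental approximations of stochastic conditional independence models. *Uncertainty in Artificial Intelligence*.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Verma, T. (1986). Causal networks: semantics and expressiveness. Technical report, UCLA. Later version with J. Pearl: arXiv:1304.2379.
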